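# LIPSCHITZ-TYPE EQUILIBRIUM PROBLEMS ON THREE-DIMENSIONAL HADAMARD MANIFOLDS AND NONNEGATIVE WAVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine, up to a triple logarithm, how far monotone Lipschitz-type equilibrium problems on three-dimensional Hadamard manifolds are from mixed variational inequalities with Lipschitz operators. Put $\varpi(t)=t\log(1/t)/\log\log(1/t)$. Locally in the interior of its domain, every such bifunction is, to first order, the sum of a potential difference and a vector field with modulus of continuity $O(\varpi(t)\log\log\log(1/t))$. The potential is not required to be convex. An example shows that the modulus $o(\varpi(t))$ cannot be reached in general. The main tool is a double-logarithmic $L^1$ estimate for singular integrals of nonnegative approximate solutions of the wave equation. As an application, we obtain the same bounds for vector potentials of bounded divergence-free fields in $\mathbb R^3$.

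**Keywords.** Equilibrium problem; Hadamard manifold; Lipschitz-type bifunction; Mixed variational inequality; Wave equation.

## 1. Introduction

Let $\mathscr S$ be a nonempty, closed, and convex subset of a Hadamard space $\mathscr X$, and let $\mathscr L:\mathscr S\times\mathscr S\to\mathbb R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli [3] asks for $p^*\in\mathscr S$ with $\mathscr L(p^*,q)\ge0$ for all $q\in\mathscr S$. We write $EP(\mathscr L,\mathscr S)$ for its solution set.

Quoc, Muu, and Nguyen [17] studied an extension of Korpelevich's extragradient method [10] to this problem:
$$q_k=\arg\min_{q\in\mathscr S}\Big\{\mathscr L(p_k,q)+\frac{d^2(p_k,q)}{2\lambda_k}\Big\},\qquad p_{k+1}=\arg\min_{q\in\mathscr S}\Big\{\mathscr L(q_k,q)+\frac{d^2(p_k,q)}{2\lambda_k}\Big\}.$$
Khatibzadeh and Mohebbi [9] carried the method to Hadamard spaces. Maluleka, Ugwunnadi, Okeke, and Aphane [11] then considered finite families of bifunctions together with a fixed point problem. All these works rest on Mastroeni's Lipschitz-type condition [12]:
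$$\mathscr L(p,q)+\mathscr L(q,z)\ge\mathscr L(p,z)-c_1d^2(p,q)-c_2d^2(q,z).\tag{1.1}$$
On compact subsets of a Hadamard manifold, the standard source of (1.1) is the mixed variational inequality
$$\mathscr L(p,q)=g(q)-g(p)+\langle F(p),\log_pq\rangle$$
with a Lipschitz vector field $F$. The example in [11], whose space is isometric to the real line, has this form with a locally Lipschitz $F$. To know what the bifunction theory adds to the theory of variational inequalities, one must know how much more (1.1) allows.

**Definition 1.1.** Let $U\subset\mathscr S$ be an open subset of a Hadamard manifold. A *splitting* of $\mathscr L$ on $U$ consists of a function $g:U\to\mathbb R$ and a continuous vector field $F$ such that, for each $p\in U$,
$$\mathscr L(p,q)=g(q)-g(p)+\langle F(p),\log_pq\rangle+o(d(p,q))\quad\text{as }q\to p.$$

**Remark 1.2.** No convexity or regularity is imposed on $g$. The modulus of continuity of $F$ is measured by parallel transport. On compact sets it agrees with the modulus in coordinates, up to constant factors and a term $O(t)$.

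For monotone bifunctions, finding a regular splitting leads to the equation $\operatorname{curl}F=b$ with bounded $b$. The Biot–Savart formula gives the modulus $t\log(1/t)$. On the other hand, equations of this kind need not have Lipschitz solutions. This phenomenon is dual to Ornstein's non-inequality [14]; see Preiss [16], McMullen [13], and Bourgain and Brezis [4] for the divergence, and Takáč [20] for the exterior derivative. Kazaniecki and Wojciechowski [8] placed the constant in the basic case of Ornstein's non-inequality, at frequency $N$, between $(\log N)^{1/2}$ and $\log N$. We know of no earlier improvement of the log-Lipschitz bound for the curl in dimension three.

For small $t>0$, let
$$\varpi(t)=\frac{t\log(1/t)}{\log\log(1/t)},\qquad\varpi^+(t)=\varpi(t)\log\log\log(1/t).$$
We prove that every monotone Lipschitz-type bifunction on a three-dimensional Hadamard manifold has, locally in the interior of $\mathscr S$, a splitting with modulus $O(\varpi^+)$ (Theorem 3.1). Every such manifold also carries a continuous monotone Lipschitz-type bifunction, convex in its second variable, that has no splitting with modulus $o(\varpi)$ near a prescribed point (Theorem 5.3).

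The main work is the upper bound. It requires choosing gradient corrections that control the pairing of $DF$ with a prescribed symmetric matrix. In dimension three, an indefinite matrix gives a wave equation with a whole circle of characteristic directions. We show that, where a nonnegative wave is large, it essentially uses only one of these directions (Theorem 3.2).

## 2. Preliminaries

We use the following conditions, the first four of which are those of [11]:

- **(A1)** $\mathscr L(p,\cdot)$ is convex and lower semicontinuous.
- **(A2)** $\mathscr L$ is pseudomonotone: $\mathscr L(p,q)\ge0$ implies $\mathscr L(q,p)\le0$.
- **(A3)** $\mathscr L$ satisfies (1.1).
- **(A4)** $\mathscr L(\cdot,q)$ is $\Delta$-upper semicontinuous. On a Hadamard manifold, this is ordinary upper semicontinuity.
- **(A5)** $\mathscr L(p,q)+\mathscr L(q,p)\le\kappa d^2(p,q)$ for some $\kappa\ge0$.

Condition (A5) is undermonotonicity [7]. The case $\kappa=0$ is monotonicity, which implies (A2).

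We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants may change from line to line. For matrices, $P:Q=\sum P_{ij}Q_{ij}$ and $|P|^2=P:P$. The *spectrum* of a function is the support of its Fourier transform, and $\beta(D)$ is the Fourier multiplier with symbol $\beta$. We fix three functions:

- a smooth radial cutoff $\psi$, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$;
- an even Schwartz function $\rho\ge0$ on $\mathbb R^3$, with integral $1$ and spectrum in the unit ball, and $\rho_r=r^{-3}\rho(\cdot/r)$;
- an even function $z(s)\asymp(1+|s|)^{-6}$ on $\mathbb R$ with spectrum in $[-1,1]$, obtained by convolving $(1+|s|)^{-6}$ with a one-dimensional analogue of $\rho$.

**Lemma 2.1.** [19] *If $|\partial^\alpha a(\xi)|\le C_\alpha|\xi|^{-|\alpha|}$ for all $\alpha$, then $|\{|a(D)f|>s\}|\lesssim\|f\|_1/s$, with a constant depending on finitely many $C_\alpha$.*

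**Lemma 2.2.** [6] *Let $K$ be a compact convex set in a Hausdorff topological vector space, and let $Y$ be a convex set. If $J:K\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_K\sup_YJ=\sup_Y\min_KJ$.*

The next lemma combines Young's sewing argument [23] with the idea of Whitney's flat cochains [21].

**Lemma 2.3.** *Let $U\subset\mathbb R^3$ be an open ball, and suppose that*
$$|\mathscr L(p,q)+\mathscr L(q,y)-\mathscr L(p,y)|\le c\operatorname{diam}\{p,q,y\}^2\quad(p,q,y\in U).\tag{2.1}$$
*Then there are a function $g_0$, a continuous bifunction $\Lambda_0$, and a bounded Borel field $F_0$ with bounded distributional curl, such that*
$$\mathscr L(p,q)=g_0(q)-g_0(p)+\Lambda_0(p,q)+O(|p-q|^2),$$
*and $\Lambda_0(p,q)=\int_{[p,q]}F_0$ on segments parallel to a coordinate axis.*

*Proof.* Sum $\mathscr L$ over a partition of $[p,q]$ into $n\ge2$ intervals. Two adjacent intervals have total length at most $2|p-q|/(n-1)$, and merging them changes the sum by at most $4c|p-q|^2/(n-1)^2$. Hence every such sum is $\mathscr L(p,q)+O(|p-q|^2)$. Applying this to refinements shows that the sums converge, as the mesh tends to zero, to some $\Lambda(p,q)=\mathscr L(p,q)+O(|p-q|^2)$. This bifunction is additive along lines, and it is antisymmetric by (2.1).

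Cut a triangle by a planar square grid of mesh $h$ and triangulate the cells. Each small triangle has $\Lambda$-circulation $O(h^2)$, and the interior edges cancel. Letting $h\to0$ gives
$$|\Lambda(p,q)+\Lambda(q,y)+\Lambda(y,p)|\lesssim\operatorname{area}(p,q,y).\tag{2.2}$$
Fix $o\in U$, and put $g_0=\Lambda(o,\cdot)$ and $\Lambda_0(p,q)=\Lambda(p,q)-g_0(q)+g_0(p)$. By (2.2), $|\Lambda_0(p,q)|\lesssim|p-q|$ and $\Lambda_0$ is Lipschitz. The field with components $\limsup_nn\Lambda_0(x,x+e_j/n)$ therefore represents $\Lambda_0$ on coordinate segments. Its circulation around a coordinate rectangle is at most a constant times the area. The same holds for its mollifications, so its curl is bounded. □

## 3. Main Results

**Theorem 3.1.** *Let $\mathscr X$ be a three-dimensional Hadamard manifold, and let $\mathscr L$ satisfy (A3) and (A5). Let $B$ be an open ball whose closure lies in the interior of $\mathscr S$. Then $\mathscr L$ has a splitting $(g,F)$ on $B$ such that $F$ has modulus of continuity $O(\varpi^+)$. Moreover, for all sufficiently close $p,q\in B$,*
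$$|\mathscr L(p,q)-g(q)+g(p)-\langle F(p),\log_pq\rangle|\le C\,d(p,q)\,\varpi^+(d(p,q)).\tag{3.1}$$

The proof is given at the end of this section. We begin with the estimate for $\Box=\partial_3^2-\partial_1^2-\partial_2^2$.

**Theorem 3.2.** *Let $\beta$ be real, even, smooth away from $0$, and homogeneous of degree zero on $\mathbb R^3$. Let $\varepsilon=2^{-m}$, where $m$ is a sufficiently large integer. If $\mu\ge0$ is integrable and has spectrum in the unit ball, then*
$$\|\beta(D)(1-\psi(D/\varepsilon))\mu\|_1\le C(\log m)\|\mu\|_1+\varepsilon^{-C}\|\Box\mu\|_1,$$
*where $C$ depends only on $\beta$.*

Summing dyadic frequencies gives only the bound $Cm\|\mu\|_1$. Our proof uses the standard parabolic decomposition of the light cone [18, 22] and Peetre's maximal functions [15]. Positivity enters through a Cauchy–Schwarz inequality with the wave itself as the weight.

*Proof.* Put $\delta=\varepsilon^2$, $\xi'=(\xi_1,\xi_2)$, and $Q(\xi)=\xi_3^2-|\xi'|^2$.

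**Step 1. Reduction to a neighborhood of the cone.** Let $v=(1-\psi(2Q(D)/\delta^2))\mu$. On the unit ball, the symbol of this operator divided by $Q$ is smooth, with derivatives bounded by powers of $1/\delta$. Thus $\|v\|_1\le\delta^{-C}\|\Box\mu\|_1$.

Since $v=\psi(D)v$, we have $|v|\le C|v|*\zeta$, where $\zeta(x)=\prod_iz(\delta x_i/2)$. Therefore $f=\mu-v+C|v|*\zeta$ is nonnegative and satisfies $\|f-\mu\|_1\le\delta^{-C}\|\Box\mu\|_1$. Its spectrum lies in
$$\Gamma=\{|\xi|\le1:\ \big||\xi_3|-|\xi'|\big|\le\delta\}.$$
The trivial bound handles $f-\mu$. Normalize $\|f\|_1=1$, and put $h=(1-\psi(D/\varepsilon))f$ and $V=\beta(D)h$. It remains to prove that $\|V\|_1\lesssim\log m$.

**Step 2. Tiles and weights.** Let $\lambda$ range over the dyadic numbers in $[\lambda_0,1]$, where $\lambda_0/\delta$ is a large fixed power of $2$. For each $\lambda$, take equally spaced angles with spacing comparable to $\sigma=(\delta/\lambda)^{1/2}$, and a smooth partition of unity $\{a_T\}$ on the circle at this scale. A *tile* $T$ consists of a scale $\lambda_T$ and one of these angles $\theta_T$. It is *high* if $\lambda_T>\varepsilon$, and *low* otherwise. Angular distances are taken on the circle.

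Let $\theta(\xi)=\arg(\xi'/\xi_3)$, and let $P_T$ have the real even symbol
$$\big(\psi(\xi/\lambda_T)-\psi(2\xi/\lambda_T)\big)\,a_T(\theta(\xi))\,\psi\big((|\xi_3|-|\xi'|)/\delta\big).$$
With $u_T=P_Tf$ and $f_*=\psi(2D/\lambda_0)f$, we have
$$f=f_*+\sum_Tu_T,\qquad h=\sum_{T\text{ high}}u_T.$$

Consider the orthonormal frame
$$\nu=\tfrac1{\sqrt2}(\cos\theta,\sin\theta,1),\quad\tau=(-\sin\theta,\cos\theta,0),\quad\nu^*=\tfrac1{\sqrt2}(-\cos\theta,-\sin\theta,1).$$
A subscript $T$ means evaluation at $\theta_T$. Set $|T|=(\delta\lambda_T)^{-3/2}$ and
$$|x|_T=\lambda_T|x\cdot\nu_T|+\sqrt{\delta\lambda_T}\,|x\cdot\tau_T|+\delta|x\cdot\nu_T^*|.$$
Integration by parts bounds the kernel of $P_T$ by $C_n|T|^{-1}(1+|x|_T)^{-n}$ for every $n$.

We also choose multipliers $\widetilde P_T$ with $\widetilde P_Tu_T=u_T$. Their symbols are products of fixed cutoffs of Gevrey class $2$, supported where
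$$|\xi\cdot\nu_T|\asymp\lambda_T,\qquad|\xi\cdot\tau_T|\lesssim\sqrt{\delta\lambda_T},\qquad|\xi\cdot\nu_T^*|\lesssim\delta.$$
These supports have bounded overlap, and the kernels are bounded by $C|T|^{-1}\exp(-c|x|_T^{1/2})$.

Define
$$M_T(x)=\sup_y\frac{|u_T(y)|}{(1+|x-y|_T)^4},\qquad M_*(x)=\sup_y\frac{|f_*(y)|}{(1+\delta|x-y|)^4}.$$
Then $M_*>0$ and $\|M_*\|_1\lesssim1$. Write $T'\preceq T$ if $\lambda_{T'}\le2\lambda_T$ and $|\theta_{T'}-\theta_T|\le C_0\sigma_{T'}$, where $C_0$ is a large constant. Put
$$G_T=M_*+\sum_{T'\preceq T}M_{T'}.$$
This sum has $O(m)$ terms, one of which is $M_T$.

If $\alpha=|\theta_T-\theta_{T'}|$, then
$$|x\cdot\nu_{T'}|\lesssim|x\cdot\nu_T|+\alpha|x\cdot\tau_T|+\alpha^2|x|,\qquad|x\cdot\tau_{T'}|\lesssim|x\cdot\tau_T|+\alpha|x|.$$
Hence $|x|_{T'}\lesssim|x|_T$ for $T'\preceq T$. Since also $\delta|x|\le|x|_T$, we obtain
$$G_T(y)\lesssim G_T(x)(1+|x-y|_T)^4.\tag{3.2}$$

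Let
$$\zeta_T(x)=|T|^{-1}z(\lambda_Tx\cdot\nu_T)\,z(\sqrt{\delta\lambda_T}\,x\cdot\tau_T)\,z(\delta x\cdot\nu_T^*).$$
Up to a constant, $\zeta_T$ dominates the kernel of $P_T$, and $\int\zeta_T(1+|x|_T)^4\lesssim1$. Suppose that $\xi$ lies in the spectra of both $\zeta_T$ and $u_{T'}$. Then $|\xi|\le\sqrt3\lambda_T$ and $|\xi\cdot\nu_T^*|\le\delta$. Also $\xi=s\nu(\theta(\xi))+O(\delta)$ with $|s|\asymp\lambda_{T'}$, so $\lambda_{T'}|\theta(\xi)-\theta_T|^2\lesssim\delta$. Thus $T'\preceq T$. Convolving the decomposition of $f$ with $\zeta_T$ now gives
$$f*\zeta_T\lesssim G_T.\tag{3.3}$$

**Step 3. The use of positivity.** Fix a scale $\lambda$. For tiles of that scale, let $g_T=P_T(u_T/G_T)$, which is bounded.

If $\xi$ and $\eta$ lie in the spectra of $g_T$ and $g_{T'}$, then
$$|Q(\xi+\eta)|\ge c\lambda^2|\theta(\xi)-\theta(\eta)|^2-C\delta\lambda.$$
On the other hand, $|Q|\lesssim\delta\lambda$ on $\Gamma\cap\{|\xi|\le4\lambda\}$. Hence $\int fg_Tg_{T'}=0$ unless $|\theta_T-\theta_{T'}|\lesssim\sigma$.

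Let $S=\sum_{\lambda_T=\lambda}\int u_T^2/G_T$. It is finite because $|u_T|\le G_T$. Since $f\ge0$, the Cauchy–Schwarz inequality and (3.3) yield
$$S^2=\Big(\int f\sum g_T\Big)^2\le\int f\Big(\sum g_T\Big)^2\lesssim\sum\int fg_T^2\lesssim\sum\int(f*\zeta_T)\frac{u_T^2}{G_T^2}\lesssim S.$$
Thus $S\lesssim1$.

Put $E_T=M_T^2/G_T$. The reproducing formula $u_T=\widetilde P_Tu_T$ gives
$$M_T(x)^2\lesssim|T|^{-1}\int u_T(y)^2(1+|x-y|_T)^{-8}\,dy.$$
Together with (3.2), this gives $\int E_T\lesssim\int u_T^2/G_T$. Summing over the scales, we get
$$E:=M_*+\sum_TE_T,\qquad\int E\lesssim m.\tag{3.4}$$
Let $M=\max(M_*,\max_TM_T)$. Since $G_T\lesssim mM$, we have
$$M_T^2\lesssim mE_TM,\qquad M\lesssim mE,\qquad G_T\lesssim m^2E.\tag{3.5}$$

**Step 4. One dominant direction.** Put $\phi=2\pi/m^8$. If $M(x)$ is attained at a high tile, choose the first such tile $T_0$ in a fixed ordering and set $\vartheta(x)=\theta_{T_0}$. Otherwise set $\vartheta(x)=0$.

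Let $M_{\rm low}$ be the maximum of $M_*$ and of the $M_T$ with $T$ low. Let $Y(x)$ be the maximum of $M_{\rm low}(x)$ and of the $M_T(x)$ with $|\theta_T-\vartheta(x)|\ge\phi$. In the first case, (3.5) gives $M\lesssim mE_{T_0}$, and then $M_T^2\lesssim m^2E_TE_{T_0}$. In the second case, $Y=M_{\rm low}$. Therefore
$$Y^2\lesssim M_{\rm low}^2+m^2\sum_{\substack{T,T'\text{ high}\\|\theta_T-\theta_{T'}|\ge\phi}}E_TE_{T'}.$$

Partition $\mathbb R^3$ into cubes $R$ of side $1/\varepsilon$, and write $\langle\cdot\rangle_R$ for averages. On each cube, $M_{\rm low}$ is comparable to a constant, so $M_{\rm low}\lesssim m\langle E\rangle_R$ there. Since $\sqrt{\delta\lambda_T}\le\varepsilon$, each $E_T$ is comparable on $3R$ to a function of $x\cdot\nu_T$ alone. For the pairs in the last sum, $|\nu_T\times\nu_{T'}|\gtrsim\phi$. A linear change of variables therefore gives
$$\langle E_TE_{T'}\rangle_R\lesssim\phi^{-1}\langle E_T\rangle_{3R}\langle E_{T'}\rangle_{3R}.$$
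It follows that
$$\langle Y^2\rangle_R^{1/2}\lesssim m^5\langle E\rangle_{3R}.\tag{3.6}$$
High tiles satisfy $C_0\sigma_{T'}\le C_0\sqrt\varepsilon\le\phi$. Consequently,
$$G_T(x)\lesssim mY(x)\quad\text{if }|\theta_T-\vartheta(x)|\ge2\phi.\tag{3.7}$$

**Step 5. Sums of tiles.** Let $\mathscr T$ be a nonempty family of tiles, let $|c_T|\lesssim1$, and put $w=\max_{\mathscr T}G_T$. We claim that
$$\int\frac1w\Big(\sum_{\mathscr T}c_Tu_T\Big)^2\lesssim m^{12}\sum_{\mathscr T}\int E_T+\delta^2\int w.\tag{3.8}$$
For $t\in2^{\mathbb Z}$, set $v_t=\sum_{\mathscr T}c_T\widetilde P_T(u_T\mathbf 1_{\{G_T\le m^{12}t\}})$. Plancherel's theorem and bounded overlap give
$$\sum_tt^{-1}\|v_t\|_2^2\lesssim m^{12}\sum_{\mathscr T}\int u_T^2/G_T\le m^{12}\sum_{\mathscr T}\int E_T.$$
Suppose that $w(x)\le t<2w(x)$. By (3.2), $|u_T(y)|\lesssim t(1+|x-y|_T)^4$, and $G_T(y)>m^{12}t$ forces $|x-y|_T\gtrsim m^3$. There are $O(\delta^{-1/2})$ tiles, so the kernel bound for $\widetilde P_T$ yields
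$$\Big|\sum_{\mathscr T}c_Tu_T(x)-v_t(x)\Big|\lesssim\delta^{-1/2}e^{-cm^{3/2}}t\lesssim\delta w(x).$$
This proves (3.8).

**Step 6. A pointwise decomposition.** Let $U=\sum_{T\text{ high}}\beta(\nu_T)u_T$. Since $\beta$ is even and homogeneous, the kernel of $(\beta(D)-\beta(\nu_T))\widetilde P_T$ has $L^1$ norm $O(\sigma_T)$. Also $\sum_{T\text{ high}}\sigma_T^2\lesssim\sqrt\varepsilon$. Hence
$$\|V-U\|_1\lesssim\Big(\sum\int E_T\Big)^{1/2}\Big(\sum_{T\text{ high}}\sigma_T^2\int G_T\Big)^{1/2}\lesssim m^2\varepsilon^{1/4}\lesssim1.$$

Divide the circle into arcs $I$ of length $\phi$, and let $b_I$ be the value of $\beta(\nu(\theta))$ at the center of $I$. With $T$ ranging over the high tiles whose angle lies in $I$, put
$$S_I=\sum u_T,\qquad S_I'=\phi^{-1}\sum(\beta(\nu_T)-b_I)u_T,\qquad w_I=\max G_T.$$
By (3.4), (3.5), and (3.8), the function $W=\sum_I(S_I^2+S_I'^2)/w_I$ satisfies $\int W\lesssim m^{13}$.

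If $I(x)$ is the arc containing $\vartheta(x)$, then
$$U-b_{I(x)}h=\sum_I\big(\phi S_I'+(b_I-b_{I(x)})S_I\big).$$
The five arcs nearest to $\vartheta(x)$ contribute $O(\phi m\sqrt{WE})$, whose integral is $O(1)$. By (3.7), the other arcs contribute at most $X:=C\phi^{-1}\sqrt{mWY}$. Since $\|h\|_1\lesssim1$, we conclude that
$$\|V\|_1\lesssim1+\int\min(|V|,X).\tag{3.9}$$
Put $x_R=\langle X^{4/3}\rangle_R^{3/4}$. Hölder's inequality and (3.6) give $x_R\lesssim m^C(\langle W\rangle_R+\langle E\rangle_{3R})$. Thus $\sum_R|R|x_R\le m^{C_1}$ for some constant $C_1$.

**Step 7. Integration.** Let $c_R$ be the center of $R$, and put
$$a_R=\varepsilon^3\int f(y)(1+\varepsilon|y-c_R|)^{-4}\,dy.$$
Then $\sum_R|R|a_R\lesssim1$. The function $V$ is obtained from $f$ by the symbol $\beta(\xi)(\psi(\xi)-\psi(\xi/\varepsilon))$, whose kernel is $O(\varepsilon^{-1}|x|^{-4})$ for $|x|\ge1/\varepsilon$. Applying Lemma 2.1 to $f\mathbf 1_{3R}$ and this kernel bound to the rest of $f$, we get
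$$|\{x\in R:|V|>s\}|\lesssim|R|\,a_R/s.$$
With $s_R=a_R+x_R^4/a_R^3$, it follows that
$$\langle\min(|V|,X)\rangle_R\lesssim a_R+\int_{a_R}^{s_R}\frac{a_R}s\,ds+\int_{s_R}^\infty\Big(\frac{x_R}s\Big)^{4/3}ds\lesssim a_R\log\Big(2+\frac{x_R}{a_R}\Big).$$
The last expression is at most $a_R\log(2+m^{C_1})+m^{-C_1}x_R$. Multiplying by $|R|$, summing, and using (3.9), we obtain $\|V\|_1\lesssim\log m$. □

We next convert Theorem 3.2 into a choice of gradient correction.

**Lemma 3.3.** *Let $N$ be large, and let $H$ be a smooth field on $\mathbb R^3$ with $|H|,|DH|,|D^2H|\le N$ and $|\operatorname{curl}H|\le1$. For every bounded Lipschitz field $P$ of symmetric matrices, there is a smooth function $\chi$ such that $|D^j\chi|\le N^C$ for $0\le j\le3$ and*
$$P:(DH+D^2\chi)\le C(\log\log N)\|P\|_\infty+N^C\operatorname{Lip}(P).$$

*Proof.* We may assume that $N$ is a power of $2$. Put $\ell=\log\log N$.

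First let $Q$ be one of the matrices $\pm I$, $\pm\operatorname{diag}(-1,-1,1)$, and write $\Box_Q=Q:D^2$. We claim that every nonnegative $\mu\in C_c^\infty$ satisfies
$$\int\mu\,Q:DH\le C\ell\|\mu\|_1+N^C\|\Box_Q\mu\|_1.\tag{3.10}$$
Replacing $\mu$ by $\mu_1=\mu*\rho_{1/N}$ changes the left side by $O(\|\mu\|_1)$, since $|D^2H|\le N$. The part $\psi(ND)\mu_1$ contributes $O(\|\mu\|_1)$ after an integration by parts, since $|H|\le N$.

For $h=(1-\psi(ND))\mu_1$, the identity $\Delta H=\nabla\operatorname{div}H-\operatorname{curl}\operatorname{curl}H$ gives
$$\int h\,Q:DH=\int(\Delta^{-1}\Box_Qh)\operatorname{div}H-\int(\Delta^{-1}h)\,Q:D\operatorname{curl}\operatorname{curl}H.$$
The first term is $O(N^3\|\Box_Q\mu\|_1)$. The second vanishes if $Q=\pm I$. Otherwise it is bounded by $C\sum_{i,j}\|\partial_i\partial_j\Delta^{-1}h\|_1$. Theorem 3.2, rescaled and used with $\varepsilon=N^{-2}$, proves (3.10).

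Apply Lemma 2.2 to
$$J(\chi,\mu)=\int\mu\,(Q:DH-C\ell)+\int\chi\,\Box_Q\mu$$
on the weak-* compact ball $\|\chi\|_\infty\le N^C$. We obtain a function $\chi$ in this ball with $Q:(DH+D^2\chi)\le C\ell$ in distributions.

Now let $P$ be constant and invertible, with $|P|\le1$. Because the dimension is three, $P=ZQZ^{\mathsf T}$ for one of the four matrices $Q$ above and some $Z$ of operator norm at most $1$. The field $H'(y)=Z^{\mathsf T}H(Zy)$ satisfies the same hypotheses as $H$, and $Q:DH'(y)=P:DH(Zy)$. If $\chi'$ is the function obtained for $H'$, then $\chi=\chi'\circ Z^{-1}$ satisfies
$$\|\chi\|_\infty\le N^C,\qquad P:(DH+D^2\chi)\le C\ell.$$
The constants do not depend on $P$, so weak-* limits cover singular $P$. Convolving $\chi$ with $\rho_{1/N}$ gives the derivative bounds and increases the right side by $O(1)$.

Finally, let $P$ vary. Take a smooth partition of unity $\{\eta_a\}$ on a lattice of mesh $N^{C'}$. Let $\chi_a$ be the function just constructed for $P(a)/|P(a)|$, with $\chi_a=0$ if $P(a)=0$. For a sufficiently large constant $C'$, the function $\chi=\sum\eta_a\chi_a$ satisfies $D^2\chi=\sum\eta_aD^2\chi_a+O(1)$. On the support of $\eta_a$, we have $|P-P(a)|\lesssim N^{C'}\operatorname{Lip}(P)$. The assertion follows. □

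We now correct successive blocks of scales so that each new derivative has a small inner product with the sum of the earlier ones. This device resembles Blackwell's approachability argument [2].

**Theorem 3.4.** *Let $b\in L^\infty(\mathbb R^3;\mathbb R^3)$ be divergence free. There is a bounded field $A$ with $\operatorname{curl}A=b-b*\rho$ whose modulus of continuity is at most $C\|b\|_\infty\varpi^+(t)$ for small $t$.*

*Proof.* Normalize $\|b\|_\infty\le1/2$. Fix a small $c>0$ and then a large integer $k_0$. Put $r_{k_0}=1$ and $r_{k+1}=k^{-c}r_k\le r_k/2$. Define
$$H_k(x)=-\int_{r_{k+1}}^{r_k}\int\rho(y)\,b(x+sy)\times y\,dy\,ds.$$
For a constant vector $y$, we have $\operatorname{curl}(b\times y)=(y\cdot\nabla)b$. Hence
$$\operatorname{curl}H_k=b*\rho_{r_{k+1}}-b*\rho_{r_k}.$$
The field $r_k^{-1}H_k(r_k\,\cdot)$ satisfies the hypotheses of Lemma 3.3 with $N\asymp k^c$.

Inductively, let $P_k$ be the symmetric part of $\sum_{k_0\le i<k}DA_i$. Let $A_k=H_k+\nabla\chi_k$ be given by Lemma 3.3, applied at scale $r_k$ to $P_k$. If $c$ is small enough, then
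$$|D^jA_k|\lesssim k^{1/4}r_k^{1-j}\quad(j=0,1,2)$$
and
$$P_k:DA_k\le C(\log\log k)\|P_k\|_\infty+Ck^{1/4}r_k\operatorname{Lip}(P_k).$$
The first estimate gives $r_k\operatorname{Lip}(P_k)\lesssim k^{1/4}$. Thus
$$|P_{k+1}|^2\le|P_k|^2+C(\log\log k)\|P_k\|_\infty+Ck^{1/2}.$$
For $a_k=\max_{i\le k}\|P_i\|_\infty$, summation yields $a_k^2\lesssim k(\log\log k)a_k+k^{3/2}$. Hence $a_k\lesssim k\log\log k$. The curls of the partial sums telescope and are bounded, so
$$\operatorname{Lip}\Big(\sum_{i<k}A_i\Big)\lesssim k\log\log k,\qquad\sum_{i\ge k}\|A_i\|_\infty\lesssim k^{1/4}r_k.$$

The field $A=\sum A_i$ is bounded and has the required curl. If $r_k\le t\le r_{k-1}$, its modulus at $t$ is $O(tk\log\log k)$. Since $\log(1/r_k)\asymp k\log k$ for large $k$, this is $O(\varpi^+(t))$. □

*Proof of Theorem 3.1.* Condition (A3) for the triple $(p,y,q)$, together with (A5), bounds $\mathscr L(p,q)+\mathscr L(q,y)-\mathscr L(p,y)$ from above by $C\operatorname{diam}\{p,q,y\}^2$. Condition (A3) also gives the lower bound. Hence (2.1) holds in normal coordinates on a ball slightly larger than $B$.

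Take $g_0,\Lambda_0,F_0$ from Lemma 2.3. Choose a smooth cutoff $\eta$, supported in that ball and equal to $1$ on a ball $B'\supset\overline B$. Apply Theorem 3.4 to $b=\operatorname{curl}(\eta F_0)$, and put $F=A+(\eta F_0)*\rho$. This field has modulus $O(\varpi^+)$. On $B'$, the bounded field $F_0-F$ is curl free, so it equals $\nabla g_1$ for a Lipschitz function $g_1$. Thus
$$\Lambda_0(p,q)=g_1(q)-g_1(p)+\int_{[p,q]}F$$
on almost every coordinate segment in $B'$, and by continuity on all of them.

Put $g=g_0+g_1$. Joining two nearby points of $B$ by three coordinate segments and using (2.1), we obtain
$$\mathscr L(p,q)=g(q)-g(p)+F(p)\cdot(q-p)+O\big(|p-q|\,\varpi^+(|p-q|)\big).$$
In coordinates, $\log_pq=q-p+O(|p-q|^2)$. Regarding $F$ as a one-form and raising its index gives (3.1). □

## 4. Applications

Let $\widehat\partial g(p)$ be the set of vectors $v$ such that $g(q)\ge g(p)+\langle v,\log_pq\rangle+o(d(p,q))$ as $q\to p$.

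**Theorem 4.1.** *In the setting of Theorem 3.1, assume also (A1). Then, for $p\in B$,*
$$\partial\mathscr L(p,\cdot)(p)=F(p)+\widehat\partial g(p).$$
*In particular, $p\in EP(\mathscr L,\mathscr S)$ if and only if $0\in F(p)+\widehat\partial g(p)$. Moreover, for $v\in\widehat\partial g(p)$ and $q$ near $p$,*
$$g(q)\ge g(p)+\langle v,\log_pq\rangle-C\,d(p,q)\,\varpi^+(d(p,q)).$$

*Proof.* For the convex function $\mathscr L(p,\cdot)$, the Fréchet and convex subdifferentials coincide. The first two assertions therefore follow from (3.1). The last follows from (3.1) and $\mathscr L(p,q)\ge\langle F(p)+v,\log_pq\rangle$. □

**Theorem 4.2.** *Every bounded divergence-free field on $\mathbb R^3$ is the curl of a field whose modulus of continuity is $O(\varpi^+)$ on each ball. There is such a field for which no continuous vector potential has modulus $o(\varpi)$ near the origin.*

*Proof.* Add to the field of Theorem 3.4 a smooth vector potential of $b*\rho$, which exists by the Poincaré lemma. For the second assertion, take $b=(0,0,\omega(x_1,x_2))$ with $\omega$ from Lemma 5.1 below. By continuity, any continuous potential satisfies $\partial_1F_2-\partial_2F_1=\omega$ on the plane $x_3=0$, and that lemma applies. □

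## 5. An Example

In the plane, write $\operatorname{curl}F=\partial_1F_2-\partial_2F_1$. The next construction is a square-wave version of the Riesz products in [8]; compare the laminates in [5].

**Lemma 5.1.** *There is a function $\omega$, supported in $[0,1/2]^2$ and with $|\omega|\le1$, that has the following property. If $F$ is continuous near $0$ and $\operatorname{curl}F-\omega$ is constant, then the modulus of continuity of $F$ is not $o(\varpi)$ on any neighborhood of $0$.*

*Proof.* Fix $n\ge2$, and put $N=2n$ and $s(t)=\operatorname{dist}(t,\mathbb Z)$. Let $j(k)=1$ for odd $k$ and $j(k)=2$ for even $k$. For $1\le k\le n$, define
$$R_0=\mathbf 1_{[0,1]^2},\quad R_k=R_{k-1}\big(1+s'(N^kx_{j(k)})\big),\quad v_j=\sum_{j(k)=j}N^{-k}s(N^kx_j)R_{k-1}.$$
The function $R_k$ takes the values $0$ and $2^k$, has integral $1$, and is constant on the squares of the grid of mesh $1/(2N^k)$. The factor $s(N^kx_j)$ vanishes where $R_{k-1}$ jumps in the variable $x_j$. Therefore
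$$\partial_jv_j=\sum_{j(k)=j}(R_k-R_{k-1}).$$
Each partial derivative of $R_{k-1}$ has mass at most $4N^{k-1}$. So the measures $\partial_2v_1$ and $\partial_1v_2$ have total mass at most $2n/N=1$.

Put $a=\partial_1v_1$, $b=\partial_2v_2$, and $\varphi_n=a-b$. Then $\|a+b\|_1\le2$, $\int\varphi_n=0$, and $\varphi_n$ has total variation $O(N^n)$. On the set $\{R_{k-1}>0=R_k\}$, which has measure $2^{-k}$,
$$|\varphi_n|=\Big|\sum_{i<k}(-2)^{i-1}-(-2)^{k-1}\Big|\ge2^{k-1}.$$
Hence $\|\varphi_n\|_1\ge n/2$.

For a smooth field $G$,
$$\varphi_n\operatorname{curl}G=(a+b)(\partial_1G_2+\partial_2G_1)-2a\,\partial_2G_1-2b\,\partial_1G_2.$$
Integrating the last two terms by parts twice expresses them through $\partial_2v_1$ and $\partial_1v_2$. Thus
$$\Big|\int\varphi_n\operatorname{curl}G\Big|\le6\sup_{[0,1]^2}|DG|.\tag{5.1}$$

On $[2^{-n},2^{1-n}]\times[0,2^{-n}]$, let $\omega$ be the rescaled copy of $\operatorname{sign}\varphi_n$. Let $\omega=0$ outside these squares.

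Given $F$ and a large $n$, rescale the $n$th square to the unit square and multiply $F$ by $2^n$. Let $G$ be the convolution of this field with a compactly supported mollifier of radius $N^{-n}$. The variation bound gives $\int\varphi_n\operatorname{curl}G\ge n/2-C$. By (5.1), the modulus of $F$ at $t_n=(4n)^{-n}$ is at least $cnt_n$. Finally, $nt_n\asymp\varpi(t_n)$. □

The determinant argument in the next lemma is in the spirit of the estimates for monotone maps in [1].

**Lemma 5.2.** *Let $\omega$ be smooth and $\mathbb Z^2$-periodic, with mean zero and $|\omega|\le2$. There is a smooth periodic field $A$ with $\operatorname{curl}A=\omega$, $\operatorname{sym}DA\ge-2I$, and $|A|\le C$, where $C$ is absolute.*

*Proof.* Take a smooth periodic field $A^0$ with curl $\omega$. Suppose that no smooth periodic $\chi$ makes $\operatorname{sym}DA^0+D^2\chi+2I$ positive definite everywhere. The Hahn–Banach theorem gives a positive semidefinite matrix measure $M$ on the torus with
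$$\sum\partial_i\partial_jM_{ij}=0,\qquad\int\operatorname{tr}M=1,\qquad\int M:DA^0\le-2.$$
After a slight mollification, $M$ is smooth and $\int M:DA^0<-1$.

Let $J$ be the rotation by $\pi/2$. Since $\operatorname{div}M$ is divergence free and has mean zero, there is a mean-zero function $\varphi$ such that $M+\varphi J$ has divergence-free rows. The determinant is a null Lagrangian, so
$$\int(\det M+\varphi^2)=\int\det(M+\varphi J)=\det\int M\le\tfrac14.$$
Also $\int(M+\varphi J):DA^0=0$. Hence $|\int M:DA^0|=|\int\varphi\omega|\le1$, a contradiction.

Take $A=A^0+\nabla\chi$ for a suitable $\chi$, and subtract $A(0)$. Then $A(x)\cdot(x-y)\ge-2|x-y|^2$ for every $y\in\mathbb Z^2$. Using the lattice points surrounding $x$ bounds $|A(x)|$. □

**Theorem 5.3.** *Let $\mathscr X$ be a three-dimensional Hadamard manifold and $o\in\mathscr X$. There is a continuous monotone bifunction on $\mathscr X\times\mathscr X$ satisfying (A1)–(A5) that has no splitting with modulus $o(\varpi)$ on any neighborhood of $o$.*

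*Proof.* Extend the function of Lemma 5.1 periodically and subtract its mean, obtaining $\bar\omega$. Apply Lemma 5.2 to a mollification of $\bar\omega$, and put $\Lambda(x,y)=\int_{[x,y]}A$. With absolute constants,
$$|\Lambda(x,w)+\Lambda(w,y)-\Lambda(x,y)|\lesssim|x-w||w-y|,\qquad A(w)\cdot(y-w)\le\Lambda(w,y)+|y-w|^2.\tag{5.2}$$

Let $\Phi:\mathscr X\to\mathbb R^2$ be smooth, compactly supported, and equal near $o$ to the first two normal coordinates. Let $K$ be a closed disc containing its range. For $x,y\in K$, set
$$L(x,y)=\max_{w\in K}\big\{\Lambda(x,w)+A(w)\cdot(y-w)-C_1|x-w|^2-C_1|y-w|^2\big\}.$$
For large $C_1$, (5.2) and the choice $w=y$ give
$$\Lambda(x,y)-C_1|x-y|^2\le L(x,y)\le\Lambda(x,y).\tag{5.3}$$
Define
$$\mathscr L(p,q)=L(\Phi p,\Phi q)+C_2\big(d^2(o,q)-d^2(o,p)\big).$$
By (5.2) and (5.3), $\mathscr L$ vanishes on the diagonal, is monotone, and satisfies (A3). As functions of $q$, the expressions in the maximum have uniformly bounded Hessians, while $\operatorname{Hess}d^2(o,\cdot)\ge2$. So (A1) holds for large $C_2$.

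All these constants are independent of the mollification, and $L$ and $\Lambda$ are uniformly Lipschitz on $K\times K$. Passing to a uniformly convergent subsequence, we obtain a continuous monotone bifunction satisfying (A1)–(A5). In the limit, (5.3) persists, $\Lambda$ is additive along lines, and its circulation around a triangle is the integral of $\bar\omega$ over that triangle.

Let $(g,F)$ be a splitting near $o$. View $F$ as a one-form in normal coordinates, and put $\tilde g=g-C_2d^2(o,\cdot)$. Along a straight segment $p_t$, Definition 1.1 and (5.3) show that $\Lambda(\Phi p_0,\Phi p_t)-\tilde g(p_t)$ is differentiable everywhere, with continuous derivative $F(p_t)\cdot\dot p_t$. Hence $F$ and $\Lambda$ have the same circulation around small triangles in the plane $x_3=0$. Thus $\partial_1F_2-\partial_2F_1=\bar\omega$ there, and Lemma 5.1 completes the proof. □

## 6. Conclusion

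On three-dimensional Hadamard manifolds, the hypotheses (A1)–(A4) used for extragradient methods cover monotone problems that are not, even to first order, mixed variational inequalities with Lipschitz operators. Under (A3) and (A5), the best modulus that can be guaranteed for a local interior splitting lies between $\varpi(t)$ and $\varpi(t)\log\log\log(1/t)$. It is therefore strictly better than the log-Lipschitz modulus.

We have not decided whether the triple logarithm is necessary, or whether the potential in Theorem 3.1 can be chosen convex under (A1). Our upper bound does not cover dimensions four and higher. There, forms of signature $(2,2)$ occur, their null cones contain planes, and the orthogonality used in Step 3 fails.
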